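\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A Square Law for Byzantine Clients in Clustered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalization by clustering matters most when clients have too little data to train alone. We determine how much damage Byzantine clients can do to efficient algorithms in this regime. Suppose there are $K$ equal clusters with subgaussian noise, each client holds $O(\log K)$ samples, and an adversary controls $b$ clusters' worth of clients. For every fixed $\gamma>0$, we give a one-round, polynomial-time algorithm that locates all but $b^2K^{\gamma}$ of the cluster means at the statistically optimal resolution, in any dimension and without initialization. Conversely, the adversary can hide $\min(K,\lfloor b^2K^{-\gamma}\rfloor)$ clusters from every efficient statistical query algorithm, although only $O(b)$ need be lost if resources are unlimited. The computational breakdown point is therefore a Byzantine fraction of $K^{-1/2}$, up to arbitrarily small powers of $K$. As a special case, mixtures of spherical Gaussians can be clustered in polynomial time at the optimal separation $\Theta(\sqrt{\log K})$ when a fraction $K^{-1-\gamma}$ of the points is replaced adversarially. We also obtain a dimension-free convergence guarantee for personalized training with smooth non-convex losses.
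\end{abstract}

\section{Introduction}
Consider a federation of $N$ clients with losses $f_1,\dots,f_N$ on $\R^d$. Federated averaging \cite{mcmahan} minimizes $\frac1N\sum_i f_i$, which serves heterogeneous clients poorly. If the clients fall into $K$ clusters, one would rather find the clusters and train a model for each, and do so even if a fraction $\beta$ of the clients lie.

Werner, He, Jordan, Jaggi and Karimireddy \cite{werner} approach this by clustering stochastic gradients. For equal clusters their guarantee allows $\beta\lesssim1/K$, provided the distance $\Delta$ between cluster means exceeds $K$ times the norm of a client's noise. If a client averages $m$ gradients with variance $\sigma^2$ in each direction, this asks for $m\gtrsim K^2d\sigma^2/\Delta^2$. Such a client can already estimate its gradient to accuracy $\Delta/K$ by itself. In contrast, choosing among $K$ known means takes only $m\approx(\sigma^2/\Delta^2)\log K$ samples.

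We ask whether the clusters can be found from this little data per client, in polynomial time, in the presence of Byzantine clients. Any two of these three requirements were known to be compatible. We show that all three are compatible up to a sharp threshold in $\beta$, and we determine how many clusters are lost on the way to that threshold.

\subsection{Related Work}
In this subsection separations are in units of $\sigma/\sqrt m$ and clusters have equal size.

\paragraph{Personalization via Clustering.}
Clustered federated learning was developed in \cite{sattler,mansour,ghosh}, and Byzantine-robust versions were analyzed in \cite{tao,werner}. The convergence guarantees in this line need a warm start or a separation that grows polynomially with $d$ or $K$. For linear regression, \cite{kong} tolerates corrupted tasks with small batches, at quasi-polynomial cost when the batches have logarithmic size.

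\paragraph{Robustness.}
List-decodable mean estimation finds every cluster that keeps a constant fraction of its members, whatever the other points are. Spectral methods do this in polynomial time at resolution about $\sqrt K$ \cite{csv,dkklt}. Higher moments give resolution $K^{\epsilon}$ in time $(dK)^{\mathrm{poly}(1/\epsilon)}$, and resolution $\sqrt{\log K}$ in quasi-polynomial time \cite{dks18,hl,kss}. By \cite{dhpt}, the sum-of-squares versions apply to all subgaussian noise. The resolution $\sqrt{\log K}$ cannot be improved with polynomially many samples, even without corruption \cite{rv}. For list-decoding, statistical query lower bounds exclude polynomial time at this resolution \cite{dks18}. In those instances almost all of the data is corrupted, so they leave the case of a small Byzantine fraction open.

\paragraph{Implicit Moments.}
Liu and Li \cite{ll} cluster uncorrupted spherical Gaussians in polynomial time at separation $(\log K)^{1/2+c}$. Diakonikolas and Kane \cite{dk25} reach $\sqrt{\log K}$ when all pairwise distances are comparable. Recent work obtains polynomial-time density estimation for arbitrary Gaussian location mixtures \cite{tuan} and for mixtures of linear regressions \cite{cao}. These guarantees concern uncorrupted samples, and we claim no novelty for the case $\beta=0$.

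This is the line closest to ours in technique. \textbf{Similarities}: we use the recursion of \cite{ll,dk25}, which compresses tensor powers of the means one factor at a time. \textbf{Differences}: 1) that recursion relies on moment matrices of rank $K$, and we show how to remove outliers without destroying this structure; 2) we allow Byzantine clients to far outnumber each cluster, so some clusters must be lost and the task is to bound how many; 3) the noise law may be unknown and may differ between clusters.

\paragraph{Borrowed Tools.}
Our initialization is a version of the SIFT filter of \cite{dkklt}. Our trimming step filters by certified moments, following \cite{hl,kss,zjs}. The problem of covering the vectors whose tensor powers lie near a subspace is from \cite{dk20}. Our decoder for it combines the random reweighting of \cite{bks} with a telescoping argument of the kind used for de Finetti theorems \cite{bh}. The lower bound uses hidden subspaces and duality as in \cite{dks17,dkpz}, and the counting argument of \cite{szorenyi}.

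\subsection{Our Contributions}
Write $b=\beta K$ for the size of the Byzantine coalition measured in clusters.
\begin{itemize}
\item We give a polynomial-time algorithm that works at the optimal resolution and loses at most about $b^2$ clusters (Theorem~\ref{thm:upper}). To our knowledge it is the first polynomial-time algorithm with a dimension-independent corruption tolerance at any resolution $K^{o(1)}$, even for spherical Gaussians.
\item We prove a matching statistical query lower bound over the whole range $1\le b\le\sqrt K$ (Theorem~\ref{thm:lower}). The bounds agree up to arbitrarily small powers of $K$.
\item We deduce guarantees for recovering the partition of the clients (Corollary~\ref{cor:cluster}) and for non-convex personalized training (Theorem~\ref{thm:train}).
\end{itemize}
These results concern polynomial-time solvability. The exponents are very large, and we report no experiments. Compared with \cite{werner}, we assume subgaussian noise rather than bounded variance, identically distributed data within each cluster, and polynomially many clients.

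\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method & Resolution & Time & Effect of Byzantine clients\\
\midrule
Threshold-Clustering \cite{werner} & $K\sqrt d$ & polynomial & requires $b\lesssim1$\\
Spectral list-decoding \cite{dkklt} & $\sqrt K$ & polynomial & $O(b)$ clusters lost\\
Sum of squares \cite{kss,dhpt} & $\sqrt{\log K}$ & quasi-polynomial & $O(b)$ clusters lost\\
Implicit moments \cite{ll,dk25} & about $\sqrt{\log K}$ & polynomial & stated for $b=0$\\
Theorem~\ref{thm:upper} & $\sqrt{\log K}$ & polynomial & $b^2K^{\gamma}$ clusters lost\\
\bottomrule
\end{tabular}
\caption{Guarantees for $K$ equal clusters. Resolution is in units of $\sigma/\sqrt m$.}
\end{table}

\section{Existing Clustering Methods with Few Samples per Client}
\subsection{Failure Modes of Existing Methods}\label{sec:failure}
Three observations motivate the design. They are not used in the proofs. Take unit Gaussian noise and means $\Delta e_1,\dots,\Delta e_K$, with $\Delta^2$ of order $\log K$ and $d\gg K$.

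\paragraph{Thresholding distances.}
The squared distance between two clients is $2d\pm O(\sqrt d)$. Belonging to different clusters changes its mean by only $2\Delta^2$, so a ball around a client does not isolate its cluster.

\paragraph{Averaging moments.}
Two independent samples $z,z'$ from a random client satisfy $\E zz'^\top=\frac{\Delta^2}{K}\sum_ke_ke_k^\top$, which reveals the span of the means. A fraction $\Delta^2/(Kd)$ of clients sending $z=-z'=\sqrt d\,e_1$ cancels the first cluster, and their messages have ordinary norms. Robust estimation based on second moments reduces the Frobenius error to order $\sqrt\beta$. This still exceeds the signal of one cluster once $\beta$ is much larger than $K^{-2}$.

\paragraph{Removing outlying pairs.}
Higher moments allow more accurate estimation, but only if all honest clusters have small moments. In high tensor powers, a cluster with a slightly larger mean has far larger moments, so a filter also cuts into honest clusters. This can turn them into attackers. For example, if $Y,Y'$ are independent random signs and pairs with $YY'>0$ are discarded, the remaining pairs contribute $-1/2$ to the second moment. If instead the same rule $\Phi$ is applied to each half separately, the contribution is $(\E\Phi(Y))^2\ge0$, whatever $\Phi$ is.

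\section{Proposed Method: Split-Trim-Clustering (Algorithm~\ref{alg:main})}
The server keeps a short list of centers and repeatedly halves the distance from the list to the cluster means. Around each center it learns a low-dimensional space containing a tensor power of the nearby means, and it decodes better centers from that space. The space is learned from products of two independent halves of each client's data. The halves are first trimmed separately. After this, every honest cluster has small moments and still contributes a positive semidefinite matrix of rank at most one. The products are then trimmed again, which limits the Byzantine clients and barely affects the honest ones.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $C$ denotes universal constants. Norms are Euclidean for vectors, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms for matrices. A random vector $\xi$ is \emph{$\sigma$-subgaussian} if $\E e^{\langle a,\xi\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. Thus $\sigma^2$ bounds the variance in one direction. Running times count real arithmetic operations, Gaussian samples and eigendecompositions. Semidefinite programs are solved only to inverse-polynomial accuracy.

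\subsection{Analysis of Clustering Procedure}
The clients are partitioned into $K$ clusters, and cluster $k$ has $n_k=\delta_kN$ members. Each client holds $m$ vectors in $\R^d$, for example stochastic gradients at a common model.
\begin{itemize}
\item \textbf{Assumption 1} (Intra-cluster Similarity): All vectors are independent, and those of cluster $k$ have a common law $\mathcal D_k$ with mean $\mu_k$.
\item \textbf{Assumption 2} (Subgaussian Noise): If $g\sim\mathcal D_k$, then $g-\mu_k$ is $\sigma$-subgaussian.
\item \textbf{Assumption 3} (Cluster Sizes): The server knows $\sigma$ and an integer $\kappa$ with $\delta_k\ge1/\kappa$ for all $k$. In particular $K\le\kappa$.
\end{itemize}

\paragraph{Threat model.}
Each client sends one message. An adversary with unlimited computation inspects all data, selects at most $\beta N$ clients, and replaces their messages. The server's random choices are made afterwards. The server need not know $\beta$ or $K$.

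We say that a list \emph{$r$-covers} cluster $k$ if it contains a point within distance $r$ of $\mu_k$.

\begin{theorem}[Square law, upper bound]\label{thm:upper}
For every $\gamma\in(0,1]$ there is $\kappa_0$ such that the following holds. Let Assumptions 1--3 hold with $\kappa\ge\kappa_0$, $m\ge C\log\kappa$ and $N\ge(d\kappa)^{C/\gamma}$. Algorithm~\ref{alg:main} runs in time $N^{O(1)}$ and outputs at most $2\kappa$ points. There is a radius
\[
r_*\le C\gamma^{-3/2}\,\sigma\sqrt{\frac{\log\kappa}{m}}
\]
such that, with probability at least $1-e^{-\kappa}$, the set $\mathrm{Lost}$ of clusters that are not $r_*$-covered satisfies
\begin{equation}\label{eq:main}
\Big(\sum_{k\in\mathrm{Lost}}\delta_k^2\Big)^{1/2}\le\kappa^{\gamma}\beta .
\end{equation}
If $\mathcal D_k=\Nm(\mu_k,\sigma^2I)$ for all $k$, the same holds for every $m\ge1$ after a randomized preprocessing step.
\end{theorem}
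\begin{proof}See \ref{proof:upper}.\end{proof}

No separation, initialization or bound on the means is assumed. The condition $\kappa\ge\kappa_0$ can always be met by increasing $\kappa$. For equal clusters and $\kappa=K$, inequality \eqref{eq:main} reads $|\mathrm{Lost}|\le K^{2\gamma}(\beta K)^2$.

The square appears because the adversary can move our moment matrices by about $\beta$ in Frobenius norm. Removing $s$ clusters takes a change of Frobenius norm at least about $\sqrt s/K$.

\subsubsection{Robustness}
Two thresholds follow. For equal clusters, almost every client is served if $\beta$ is polynomially below $K^{-1/2}$, and every cluster is found if $\beta$ is polynomially below $K^{-1}$.

\begin{corollary}\label{cor:cluster}
In the setting of Theorem~\ref{thm:upper}, the following hold with probability at least $1-e^{-\kappa}$.
\begin{enumerate}
\item[(a)] The server can give each client a point of the list so that all but $(\sqrt K\kappa^{\gamma}\beta+\kappa^{-10})N$ of the uncorrupted clients receive a point within $5r_*$ of their own mean.
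\item[(b)] If $\beta<\kappa^{-1-\gamma}$, no cluster is lost. If also $\|\mu_k-\mu_{k'}\|>50r_*$ for all $k\ne k'$, the server can in polynomial time form exactly $K$ groups that agree with the true clusters on all but $\kappa^{-10}N$ of the uncorrupted clients.
\end{enumerate}
\end{corollary}
\begin{proof}See \ref{proof:cluster}.\end{proof}

With $m=1$, part (b) is robust clustering of spherical Gaussian mixtures at separation $O_\gamma(\sigma\sqrt{\log\kappa})$. The order of the separation is optimal by \cite{rv}. The tolerance is optimal up to $\kappa^{\gamma}$, because an adversary with $\beta=\delta_k$ can replace all of cluster $k$.

\subsubsection{Near-Optimality}
A \emph{statistical query} algorithm accesses a population by choosing functions $\omega$ of one client's data with values in $[-1,1]$. For each it receives $\E\omega$ up to an adversarial error $\tau$. Tolerance $\tau$ corresponds to averaging over about $\tau^{-2}$ clients. We call the algorithm efficient if the number of queries, the output size and $1/\tau$ are polynomial in $d$ and $K$. The lower bound needs only Byzantine clients that draw their data independently from a fixed law.

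\begin{theorem}[Square law, lower bound]\label{thm:lower}
Fix $\gamma\in(0,1]$ and $B\ge1$, and let $K$ be large enough. Let $d\ge K^3$, $m\ge1$, $\beta\le1/2$, and
\[
\Delta=B\sigma\sqrt{\frac{\log K}{m}},\qquad D=\Big\lfloor\frac{\gamma\log K}{2\log\log K}\Big\rfloor .
\]
For every integer $s$ with $1\le s\le\min\{K,\,K^{-\gamma}(\beta K)^2\}$, there is a finite family of populations with the following properties.
\begin{enumerate}
\item[(a)] Each has a Byzantine fraction $\beta$ and $K$ equally likely honest clusters $\Nm(\mu_k,\sigma^2I)$ whose means are at least $\Delta$ apart.
\item[(b)] Consider any algorithm that makes at most $e^{d^{1/3}}$ queries of tolerance $d^{-D/10}$ and outputs at most $e^{d^{1/3}}$ points. There are valid query answers such that, on a uniformly random member of the family, with probability at least $1-e^{-d^{1/3}}$ the output $(\Delta/2)$-covers none of the clusters $1,\dots,s$.
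\end{enumerate}
\end{theorem}
\begin{proof}See \ref{proof:lower}.\end{proof}

The constant $B$ may be chosen so that $\Delta/2>r_*$. Hence the power of $\beta K$ in Theorem~\ref{thm:upper} is the best possible for efficient statistical query algorithms. Taking $s=K$ shows that a Byzantine fraction $K^{-1/2+\gamma/2}$, with $\gamma<1$, hides every cluster from them.

\subsection{Description of the Algorithm}\label{sec:algorithm}
With a universal constant $C_*\ge150$ fixed in Lemma~\ref{lem:stage}, set
\[
\ell=\lceil31/\gamma\rceil,\qquad t=\lceil3\cdot10^6\log(2\kappa)\rceil,\qquad\rho=\sigma\sqrt{8t/m},\qquad r_*=C_*\ell^{3/2}\rho .
\]
We require $m\ge4t$. Client $i$ sends the average $z_{i,0}$ of $\lceil m/2\rceil$ of its vectors, and the averages $z_{i,1},\dots,z_{i,2t}$ of further disjoint blocks of size $\lfloor m/(4t)\rfloor$. These averages are independent. The noise in $z_{i,0}$ is $\rho/(2\sqrt t)$-subgaussian, and the noise in each of the others is $\rho$-subgaussian.

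\begin{definition}[Scores and certified moments]
Let $\widetilde\E$ be a linear functional on forms of degree $2\ell$ in $a\in\R^n$ that is nonnegative on squares. The polynomial $q(x)=\widetilde\E\langle a,x\rangle^{2\ell}$ is called a \emph{score}, and its \emph{mass} is $|q|=\widetilde\E\|a\|^{2\ell}$. The \emph{certified moment} of a random vector $X$ is
\[
\Cm(X)=\sup\{\E q(X):q\text{ a score},\ |q|\le1\}.
\]
The certified moment of a finite sequence is that of a uniformly random entry. Matrices are treated as vectors.
\end{definition}

\paragraph{Trim$(x_1,\dots,x_{N'};\Gamma)$.}
The inputs lie in $\R^n$. Call $x$ \emph{short} if $\|x\|^{2\ell}\le\Gamma n^{\ell}$. Find a score $q$ that maximizes
\begin{equation}\label{eq:sdp}
\frac1{N'}\sum_{i:\,x_i\text{ short}}\min\{q(x_i),1\}-\Gamma|q|
\end{equation}
to within $1/(2n^{\ell})$. This is a semidefinite program. Return the map $\Phi(x)=x\,\one\{x\text{ is short and }q(x)\le1/2\}$.

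\paragraph{Prune$(x_1,\dots,x_N;R)$.}
Call $x_i$ \emph{popular} if at least $N/(2\kappa)$ of the inputs lie within $2R$ of it. Return a maximal set of popular points with pairwise distances greater than $4R$.

\medskip
The subroutines \texttt{Decode} and \texttt{Initialize} are given with their proofs in Lemmas~\ref{lem:decode} and~\ref{lem:init}. One pass through the while loop is a \emph{stage}. Ties are broken by a fixed order.

\begin{algorithm}[!t]
\caption{Split-Trim-Clustering}\label{alg:main}
\textbf{Input} Messages $(z_{i,0},\dots,z_{i,2t})_{i\in[N]}$. Parameters $\kappa,\sigma,\gamma$.
\begin{algorithmic}[1]
\State $\Ls\gets\texttt{Initialize}(z_{1,0},\dots,z_{N,0})$ and $r\gets150\sqrt\kappa\,\rho$.
\While{$r\ge r_*$ and $\Ls\neq\emptyset$}
\State Let $c_i$ be the point of $\Ls$ nearest to $z_{i,0}$. Set $\A\gets\emptyset$.
\For{$c\in\Ls$ and $\lambda\in\{(1-1/t)^n:n=0,\dots,t-1\}$}
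\State $h_{i,s}\gets\lambda\big(1,(z_{i,s}-c)/(5r)\big)\in\R^{d+1}$ for $s\in[2t]$, and $P_0\gets1$.
\For{$j\in[t]$}
\State $Y_i\gets(P_{j-1}\otimes I)(h_{i,1}\otimes\dots\otimes h_{i,j})$ and $Y_i'\gets(P_{j-1}\otimes I)(h_{i,t+1}\otimes\dots\otimes h_{i,t+j})$.
\State $\Phi_1\gets\texttt{Trim}(Y_1,Y_1',\dots,Y_N,Y_N';\kappa^5)$.
\State $Z_i\gets\one\{c_i=c\}\,\Phi_1(Y_i)\Phi_1(Y_i')^\top$.
\State $\Phi_2\gets\texttt{Trim}(Z_1,\dots,Z_N;\kappa^{54})$ and $\widehat M\gets\frac1N\sum_i\Phi_2(Z_i)$.
\State Let the rows of $Q_j$ be the top $\kappa$ left singular vectors of $\widehat M$ (a full basis if the dimension is below $\kappa$).
\State $P_j\gets Q_j(P_{j-1}\otimes I)$.
\EndFor
\State Add $c+5r\hat u$ to $\A$ for each $\hat u\in\texttt{Decode}(Q_1,\dots,Q_t)$.
\EndFor
\State Let $a_i$ be the point of $\A$ nearest to $z_{i,0}$.
\State $\Ls\gets\texttt{Prune}(a_1,\dots,a_N;r/10)$ and $r\gets r/2$.
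\EndWhile
\State \textbf{Output:} $\Ls$.
\end{algorithmic}
\end{algorithm}

Each $P_j$ has at most $\kappa$ orthonormal rows. It is never formed explicitly, since it can be applied to a product tensor through $Q_1,\dots,Q_j$. The vectors $Y_i$ have dimension at most $\kappa(d+1)$.

\subsection{Analysis of Personalized Training}
Under the separation in Corollary~\ref{cor:cluster}(b), one round of gradients partitions the clients. Any Byzantine-robust optimizer, such as that of \cite{khj}, can then be run inside each group with $O(N)$ messages per round in total.

Without separation, Algorithm~\ref{alg:main} can replace the clustering step in the Federated-Clustering scheme of \cite{werner}, which uses $O(N)$ messages per round for each client served. In round $n$, all clients draw $m$ fresh stochastic gradients at client $i$'s model $x_{n-1}$, and the server runs Algorithm~\ref{alg:main} on them. Client $i$ then averages $m$ further gradients of its own, takes the nearest point $v_n$ of the list, and sets $x_n=x_{n-1}-v_n/L$.
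\begin{itemize}
\item \textbf{Assumption 4} (Stochastic Gradients): At every $x$, fresh stochastic gradients are unbiased and satisfy Assumptions 1--3.
\item \textbf{Assumption 5} (Smoothness): $f_i$ is bounded below by $f_i^*$ and has an $L$-Lipschitz gradient.
\end{itemize}

\begin{theorem}\label{thm:train}
Let Assumptions 4--5 hold, let $\kappa,m,N$ be as in Theorem~\ref{thm:upper}, and let $\beta<\kappa^{-1-\gamma}$. The corrupted set may change in every round. For an honest client $i$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon-Te^{-\kappa}$,
\[
\frac1T\sum_{n=1}^T\|\nabla f_i(x_{n-1})\|^2\le\frac{2L(f_i(x_0)-f_i^*)}{T}+\frac{C}{\gamma^3}\cdot\frac{\sigma^2\log(\kappa T/\varepsilon)}{m}.
\]
\end{theorem}
\begin{proof}See \ref{proof:train}.\end{proof}

The corresponding bound for training alone has the total variance of a minibatch as its last term, and this can be $d\sigma^2/m$. Collaboration replaces $d$ by a logarithm, with no assumption on how the clusters differ.

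\section{Conclusion}
Robust clustering of data-poor clients is possible in polynomial time at the optimal resolution. The price of efficiency follows a square law: a coalition the size of $b$ clusters can hide about $b^2$ clusters from efficient statistical query algorithms, and Algorithm~\ref{alg:main} loses essentially no more. It remains open whether the factor $\kappa^\gamma$ can be replaced by a constant, whether the same law holds under bounded covariance alone, and whether the exponents can be made practical.

\appendix
\section{Proofs}
Besides standard concentration inequalities, we use three published results.
\begin{itemize}
\item \textbf{Fact 1} \cite{dhpt}. There is a universal $C_0$ such that, for every $\sigma$-subgaussian $\xi$ and every $\ell\ge1$, the form $(C_0\sigma\sqrt{2\ell})^{2\ell}\|a\|^{2\ell}-\E\langle a,\xi\rangle^{2\ell}$ is a sum of squares.
\item \textbf{Fact 2} (Gaussian hypercontractivity \cite{od}). A polynomial $f$ of degree at most $D$ in independent standard Gaussians satisfies $\|f\|_4\le3^{D/2}\|f\|_2$. By H\"older's inequality, $\|f\|_2\le3^D\|f\|_1$.
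\item \textbf{Fact 3} \cite{gj}. A class of sets with at most $W$ real parameters, whose membership test uses at most $W$ arithmetic operations and comparisons, has VC dimension $O(W^2)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{proof:upper}
\paragraph{Notation.}
\begin{itemize}
\item Numerical inequalities are asserted for $\kappa\ge\kappa_0(\gamma)$.
\item A superscript $\circ$ marks a quantity computed from a client's original message, before corruption, using the same lists and matrices as the algorithm.
\item $\E_k$, $\Pp_k$ and $\Cm_k$ refer to a fresh uncorrupted client of cluster $k$, with all lists, matrices and trimming maps held fixed. We omit the client index for such a client.
\item A cluster is \emph{intact} if at least $3/4$ of its members are uncorrupted.
\item For $\mathcal K\subseteq[K]$, put $\|\mathcal K\|_\delta=(\sum_{k\in\mathcal K}\delta_k^2)^{1/2}$. This is subadditive under unions.
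\item Within a stage, $\pi_{kc}$ is the probability that a fresh client of cluster $k$ has nearest center $c$. Also, $\beta_cN$ is the number of corrupted clients with $c_i=c$ or $c_i^\circ=c$. Thus $\sum_c\beta_c\le2\beta$.
\end{itemize}
We work on the event of Lemma~\ref{lem:uniform}. It lets us pass between averages over a cluster's original messages and the expectations $\E_k$, although the algorithm's choices depend on the data.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal K_0$ be the set of clusters that are not intact. For the stage with radius $r$, let $\mathcal K_r$ be the set of intact clusters that are $r$-covered before the stage and not $(r/2)$-covered after it. Then
\begin{align*}
\|\mathrm{Lost}\|_\delta
&\overset{(i)}{\le}\|\mathcal K_0\|_\delta+\sum_{r}\|\mathcal K_r\|_\delta
\overset{(ii)}{\le}4\beta+9600\,t^4\kappa^{30/\ell}(\beta+\kappa^{-3})
\overset{(iii)}{\le}\frac{\kappa^{\gamma}\beta}{2}+\frac1{2\kappa}.
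\end{align*}
The steps are justified as follows.
\begin{itemize}
\item (i) The initial list covers every intact cluster at the initial radius (Lemma~\ref{lem:init}). The loop ends only when $r<r_*$ or the list is empty.
\item (ii) The clusters in $\mathcal K_0$ have total weight at most $4\beta$. There are at most $1+\log_2\sqrt\kappa\le t$ stages, and Lemma~\ref{lem:stage} applies to each.
\item (iii) We have $30/\ell\le30\gamma/31$ and $t=O(\log\kappa)$.
\end{itemize}
If $\mathrm{Lost}\ne\emptyset$, then $1/(2\kappa)\le\|\mathrm{Lost}\|_\delta/2$, and \eqref{eq:main} follows. The failure probability is at most $(2+t\kappa)e^{-\kappa^2}\le e^{-\kappa}$. Every list $\Ls$ has at most $2\kappa$ points by Lemma~\ref{lem:vote}. Each semidefinite program has size polynomial in $N$ and $(d\kappa)^{\ell}$, and all other steps are polynomial in $N$, $d$ and $e^t=\kappa^{O(1)}$.

For Gaussian noise and arbitrary $m$, let $\bar g$ be a client's sample mean and put $m'=4t$. Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{m'}$ with average $\bar\zeta$. The vectors $\bar g+\sigma\sqrt{m'/m}\,(\zeta_s-\bar\zeta)$ are jointly Gaussian and uncorrelated, so they are independent with law $\Nm(\mu_k,\sigma'^2I)$, where $\sigma'^2/m'=\sigma^2/m$. Apply the result just proved to them.
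\end{proof}

\begin{lemma}[Loss in One Stage]\label{lem:stage}
Conditionally on the past, with probability at least $1-\kappa e^{-\kappa^2}$,
\[
\|\mathcal K_r\|_\delta\le9600\,t^3\kappa^{30/\ell}(\beta+\kappa^{-3}).
\]
\end{lemma}
\begin{proof}
\emph{Few clusters are dropped.} Fix $(c,\lambda,j)$, and take $M$, $\bar y_k$ and $\epsilon_c$ from Lemma~\ref{lem:matrix}. Put $\Pi=I-Q_j^\top Q_j$. Since $M$ has rank at most $\kappa$, the Eckart--Young theorem gives $\|\Pi\widehat M\|_F\le\|\widehat M-M\|_F\le\epsilon_c$. Hence $\|\Pi M\Pi\|_F\le2\epsilon_c$. Every term of
\[
\|\Pi M\Pi\|_F^2=\sum_{k,k'}\delta_k\pi_{kc}\,\delta_{k'}\pi_{k'c}\,\langle\Pi\bar y_k,\Pi\bar y_{k'}\rangle^2
\]
is nonnegative, so $\sum_k\delta_k^2\pi_{kc}^2\|\Pi\bar y_k\|^4\le4\epsilon_c^2$. Say that $k$ is \emph{dropped at} $(c,\lambda,j)$ if $\|\Pi\bar y_k\|>1/(20\sqrt t)$. Then
\begin{equation}\label{eq:dropped}
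\Big(\sum_{k\text{ dropped at }(c,\lambda,j)}\delta_k^2\pi_{kc}^2\Big)^{1/2}\le800\,t\,\epsilon_c .
\end{equation}
Call an $r$-covered cluster $k$ \emph{spoiled} if, for every $c\in\Ls$ within $5r$ of $\mu_k$, it is dropped at $(c,\lambda,j)$ for some $\lambda$ and $j$. By Lemma~\ref{lem:vote}(a), the probabilities $\pi_{kc}$ of these centers sum to at least $1/2$. So a spoiled cluster satisfies
\[
\delta_k\le2\sum_{c,\lambda,j}\delta_k\pi_{kc}\one\{k\text{ is dropped at }(c,\lambda,j)\}.
\]
The triangle inequality in $\R^K$, inequality \eqref{eq:dropped} and $|\Ls|\le2\kappa$ give
\[
\|\{\text{spoiled clusters}\}\|_\delta\le1600\,t^3\sum_c\epsilon_c\le9600\,t^3\kappa^{30/\ell}(\beta+\kappa^{-3}).
\]

\emph{The other clusters make progress.} Let $k$ be intact, $r$-covered and not spoiled. Choose a center $c$ within $5r$ of $\mu_k$ at which $k$ is never dropped, and put $u=(\mu_k-c)/(5r)$. Since $\|(1,u)\|\in[1,\sqrt2]$, some $\lambda$ in the grid makes $\psi=\lambda(1,u)$ satisfy $1-1/t\le\|\psi\|\le1$. Consider the pass of the algorithm for this pair $(c,\lambda)$.

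For a fresh client of cluster $k$, the vectors $h_s-\psi$ are independent and $(\rho/r)$-subgaussian. Set $C_*=\max\{150,3\cdot10^7C_0\}$. By Fact 1, Lemma~\ref{lem:certified}(b), $r\ge r_*$ and $t\le10^7\log\kappa$,
\[
\Cm_k(h_s)\le\big(1+C_0\sqrt{2\ell}\,\rho/r\big)^{2\ell}\le e^{3C_0/C_*}\le\kappa^{1/t}.
\]
Lemma~\ref{lem:certified}(a,c) now gives $\Cm_k(Y)\le\kappa$ at every step $j$. The mean of $Y$ is $y_j=(P_{j-1}\psi^{\otimes(j-1)})\otimes\psi$. By Lemma~\ref{lem:matrix}, and because $k$ is not dropped,
\[
\|(I-Q_j^\top Q_j)y_j\|\le\frac1{20\sqrt t}+\frac1\kappa\le\frac1{10\sqrt t}.
\]
The deficits $\alpha_j=\|\psi\|^{2j}-\|P_j\psi^{\otimes j}\|^2$ satisfy $\alpha_0=0$ and $\alpha_j=\|\psi\|^2\alpha_{j-1}+\|(I-Q_j^\top Q_j)y_j\|^2$. Thus $\alpha_t\le1/100$. Since $\|\psi\|^{2t}\ge1/16$, we get $\|P_t\psi^{\otimes t}\|^2\ge\frac12\|\psi\|^{2t}$.

By Lemma~\ref{lem:decode}, except with probability $e^{-\kappa^2}$, the set $\A$ contains a point within $5r/250=r/50$ of $\mu_k$. Also $|\A|\le2\kappa t^2\lceil\kappa^2e^{9t}\rceil\le e^{10t}$ and $r/50\ge3\rho$. By Lemmas~\ref{lem:vote}(a) and~\ref{lem:uniform}, all but a fraction $2e^{-t}$ of the cluster have $\|a_i^\circ-\mu_k\|\le r/10$. As the cluster is intact, at least half of it has $\|a_i-\mu_k\|\le r/10$. Lemma~\ref{lem:vote}(b) shows that the new list $(r/2)$-covers $k$. A union bound over $k$ finishes the proof.
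\end{proof}

\begin{lemma}[Split Trimming]\label{lem:matrix}
For every stage and every $(c,\lambda,j)$, there are vectors $\bar y_1,\dots,\bar y_K$ such that $M=\sum_k\delta_k\pi_{kc}\,\bar y_k\bar y_k^\top$ satisfies
\[
\|\widehat M-M\|_F\le\epsilon_c:=3\kappa^{30/\ell}(\beta_c+\kappa^{-4}).
\]
Moreover, $\|\bar y_k-\E_kY\|\le1/\kappa$ for every $k$ with $\Cm_k(Y)\le\kappa$.
\end{lemma}
\begin{proof}
The map $\Phi_1$ was fitted without seeing the messages that the adversary removed. For the analysis only, let $\Phi_0$ be the output of \texttt{Trim}, with parameter $\kappa^{10}$, on the $2N$ vectors $\Phi_1(Y_i^\circ)$ and $\Phi_1(Y_i'^{\circ})$. Define
\[
\Phi=\Phi_0\circ\Phi_1,\qquad\bar y_k=\E_k\Phi(Y),\qquad Z_i^\circ=\one\{c_i^\circ=c\}\,\Phi(Y_i^\circ)\Phi(Y_i'^{\circ})^\top .
\]
If $\Cm_k(Y)\le\kappa$, two applications of Lemma~\ref{lem:trim}(b) give $\|\bar y_k-\E_kY\|\le\sqrt5\,\kappa(\kappa^{-5/2}+\kappa^{-5})\le1/\kappa$. This is the second claim.

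\emph{Every cluster has small moments after trimming.} By Lemma~\ref{lem:trim}(a), the $2N$ vectors $\Phi(Y_i^\circ),\Phi(Y_i'^{\circ})$ have certified moment at most $2\kappa^{10}$. The vectors $\Phi(Y_i^\circ)$ of any one cluster make up a fraction at least $1/(2\kappa)$ of them. Scores are nonnegative, so these vectors have certified moment at most $4\kappa^{11}$. Lemma~\ref{lem:uniform} gives $\Cm_k(\Phi(Y))\le5\kappa^{11}$ for every $k$, however far $\mu_k$ is from $c$.

For a fresh client, the nearest center, $Y$ and $Y'$ are independent, and $Y$ and $Y'$ have the same law. Using Lemma~\ref{lem:certified}(a,c),
\begin{equation}\label{eq:clean}
\E_kZ^\circ=\pi_{kc}\,\bar y_k\bar y_k^\top,\qquad\Cm_k(Z^\circ)\le25\kappa^{22}.
\end{equation}

\emph{The second trimming barely affects the original data.} Put $M^\circ=\frac1N\sum_i\Phi_2(Z_i^\circ)$. By \eqref{eq:clean} and Lemma~\ref{lem:trim}(b), $\|\E_k\Phi_2(Z^\circ)-\E_kZ^\circ\|_F\le25\sqrt5\,\kappa^{-5}$. Lemma~\ref{lem:uniform} then gives $\|M^\circ-M\|_F\le\kappa^{-4}$. It also shows that the sequence $(\Phi_2(Z_i^\circ))_i$ has certified moment at most $26\kappa^{22}$.

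\emph{Few terms of $\widehat M$ and $M^\circ$ differ.} The $2N$ vectors $\Phi_1(Y_i),\Phi_1(Y_i')$ have certified moment at most $2\kappa^5$. By Lemma~\ref{lem:trim}(b), the map $\Phi_0$ changes at most $20\kappa^{-5}N\le\kappa^{-4}N$ of them. An uncorrupted client with neither vector changed has $Z_i=Z_i^\circ$. A corrupted client not counted in $\beta_c$ has $Z_i=Z_i^\circ=0$. So $\mathcal E=\{i:Z_i\ne Z_i^\circ\}$ has size at most $(\beta_c+\kappa^{-4})N$.

Let $(X_i)$ be either $(\Phi_2(Z_i))$ or $(\Phi_2(Z_i^\circ))$. Both have certified moment at most $2\kappa^{54}$. For $\|A\|_F=1$, H\"older's inequality gives
\[
\frac1N\sum_{i\in\mathcal E}\langle A,X_i\rangle\le(\beta_c+\kappa^{-4})^{1-\frac1{2\ell}}(2\kappa^{54})^{\frac1{2\ell}}\le(\beta_c+\kappa^{-4})(2\kappa^{58})^{\frac1{2\ell}}\le\kappa^{30/\ell}(\beta_c+\kappa^{-4}).
\]
Hence $\|\widehat M-M^\circ\|_F\le2\kappa^{30/\ell}(\beta_c+\kappa^{-4})$, which proves the first claim.
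\end{proof}

For forms $f,g$, write $f\preceq g$ if $g-f$ is a sum of squares. Sums of squares form a closed convex cone, so by duality
\[
\Cm(X)\le\Gamma\quad\Longleftrightarrow\quad\E\langle a,X\rangle^{2\ell}\preceq\Gamma\|a\|^{2\ell}.
\]
In particular, $\Cm(X)$ bounds the ordinary $2\ell$-th moment in every unit direction. If $0\preceq f\preceq g$ and $0\preceq f'\preceq g'$, then $ff'\preceq gg'$. Lagrange's identity gives $\langle a,x\rangle^2\preceq\|a\|^2\|x\|^2$, so every score satisfies $0\le q(x)\le|q|\,\|x\|^{2\ell}$.

\begin{lemma}[Calculus of Certified Moments]\label{lem:certified}
\leavevmode
\begin{enumerate}
\item[(a)] Multiplying $X$ by an indicator, or by a fixed matrix of operator norm at most $1$, does not increase $\Cm(X)$.
\item[(b)] If $\psi$ is fixed and $\|\psi\|\le1$, then $\Cm(\psi+X)\le(1+\Cm(X)^{1/(2\ell)})^{2\ell}$.
\item[(c)] If $X$ and $X'$ are independent, then $\Cm(X\otimes X')\le\Cm(X)\,\Cm(X')$.
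\end{enumerate}
\end{lemma}
\begin{proof}
(a) Scores are nonnegative, and $\|B\|\le1$ implies $\|B^\top a\|^{2\ell}\preceq\|a\|^{2\ell}$.

(b) For $\theta\in(0,1)$, the binary form $\theta^{1-2\ell}x^{2\ell}+(1-\theta)^{1-2\ell}y^{2\ell}-(x+y)^{2\ell}$ is nonnegative by convexity, and is therefore a sum of squares. So $\Cm(\psi+X)\le\theta^{1-2\ell}+(1-\theta)^{1-2\ell}\Cm(X)$. Take the infimum over $\theta$.

(c) Let $A$ be a matrix of indeterminates and $G$ a standard Gaussian vector. Using the certificate for $X$ and then the one for $X'$,
\[
\E\langle AX',X\rangle^{2\ell}\preceq\Cm(X)\,\E\|AX'\|^{2\ell}=\frac{\Cm(X)}{(2\ell-1)!!}\,\E\langle A^\top G,X'\rangle^{2\ell}\preceq\frac{\Cm(X)\Cm(X')}{(2\ell-1)!!}\,\E\|A^\top G\|^{2\ell}.
\]
By Wick's formula, $\E\|A^\top G\|^{2\ell}$ is a sum of $(2\ell-1)!!$ products $\prod_s\tr((AA^\top)^{p_s})$ with $\sum_sp_s=\ell$. Now $\tr((AA^\top)^p)=\|AA^\top A\cdots\|_F^2$, with $p$ alternating factors. Lagrange's identity gives $\|BB'\|_F^2\preceq\|B\|_F^2\|B'\|_F^2$, so $0\preceq\tr((AA^\top)^p)\preceq\|A\|_F^{2p}$. Each product is therefore $\preceq\|A\|_F^{2\ell}$.
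\end{proof}

\begin{lemma}[Trimming]\label{lem:trim}
Let $\Phi=\texttt{Trim}(x_1,\dots,x_{N'};\Gamma)$ with $\Gamma\ge5$.
\begin{enumerate}
\item[(a)] The sequence $(\Phi(x_i))_i$ has certified moment at most $2\Gamma$.
\item[(b)] With $\Phi$ held fixed, every random vector $X$ satisfies
\[
\Pp(\Phi(X)\ne X)\le5\,\Cm(X)/\Gamma,\qquad\|\E\Phi(X)-\E X\|\le\Cm(X)\sqrt{5/\Gamma}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $q'$ be a score of mass at most $1$, and put $\theta=1/(2\Gamma n^\ell)$. Then $0\le\theta q'\le1/2$ on short points. Replacing $q$ by $q+\theta q'$ raises \eqref{eq:sdp} by at least $\theta\big(\frac1{N'}\sum_iq'(\Phi(x_i))-\Gamma\big)$. By near-optimality of $q$, the increase is at most $1/(2n^\ell)=\theta\Gamma$.

(b) The zero score has objective value $0$, so $\Gamma|q|\le2$. By Markov's inequality, $\Pp(q(X)>1/2)\le4\Cm(X)/\Gamma$. Also $\E\|X\|^{2\ell}\le n^{\ell-1}\sum_s\E X_s^{2\ell}\le n^\ell\Cm(X)$, so $X$ fails to be short with probability at most $\Cm(X)/\Gamma$. This proves the first bound. H\"older's inequality then bounds the bias in any unit direction by $\Cm(X)^{1/(2\ell)}(5\Cm(X)/\Gamma)^{1-1/(2\ell)}\le\Cm(X)\sqrt{5/\Gamma}$.
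\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
There is a randomized procedure \texttt{Decode} that, given $Q_1,\dots,Q_t$, outputs $t\lceil\kappa^2e^{9t}\rceil$ vectors in time $(d\kappa)^{O(1)}$ with the following property. Fix $u$ with $\|u\|\le1$, and put $e=(1,u)/\|(1,u)\|$. If $\|P_te^{\otimes t}\|^2\ge1/2$, then with probability at least $1-\exp(-\kappa^2)$ some output is within $1/250$ of $u$.
\end{lemma}
\begin{proof}
For symmetric matrices with indices in $\{0,\dots,d\}$, define
\[
F(B_1,\dots,B_t)=\tr\big(P_t(B_1\otimes\dots\otimes B_t)P_t^\top\big).
\]
This is multilinear and is nonnegative on positive semidefinite arguments. It equals $\tr R_t$, where $R_0=1$ and $R_j=Q_j(R_{j-1}\otimes B_j)Q_j^\top$, so it can be computed efficiently.

\emph{Procedure.} For each $j\in\{0,\dots,t-1\}$, repeat the following $\lceil\kappa^2\exp(9t)\rceil$ times. Draw standard Gaussian vectors $G_1,\dots,G_j$ in $\R^{d+1}$. Compute the positive semidefinite matrix $S$ defined by
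\[
\tr(SB)=F(G_1G_1^\top,\dots,G_jG_j^\top,B,I,\dots,I).
\]
Output $\hat u=(S_{10},\dots,S_{d0})/S_{00}$, or $0$ if $S_{00}=0$.

\emph{A good index.} Put $H=(I+2ee^\top)/3$, and let $F_j=F(H,\dots,H,I,\dots,I)$ with $j$ copies of $H$. Both $H-ee^\top$ and $I-H$ are positive semidefinite, so $\kappa\ge F_0\ge\dots\ge F_t\ge1/2$. Hence some $j<t$ has $F_{j+1}\ge(2\kappa)^{-1/t}F_j\ge(1-\eta/3)F_j$, where $\eta=10^{-6}$. Fix this $j$.

\emph{A good draw.} Let $V=\prod_{s\le j}(\langle G_s,e\rangle^2/3)$. Since $\E[\langle G,e\rangle^2GG^\top]=3H$ and $I-H=\frac23(I-ee^\top)$,
\[
\E[V\tr S]=F_j,\qquad\E\big[V\tr(S(I-ee^\top))\big]=\tfrac32(F_j-F_{j+1})\le\tfrac\eta2F_j .
\]
So the event $\mathcal G=\{\tr(S(I-ee^\top))<\eta\tr S\}$ satisfies $\E[V\tr(S)\one_{\mathcal G}]\ge F_j/2$. The polynomial $V\tr S$ is nonnegative and has degree at most $4t$. Cauchy--Schwarz and Fact 2 give $\Pp(\mathcal G)\ge\frac14 9^{-4t}\ge\exp(-9t)$. Some repetition therefore lands in $\mathcal G$, except with probability $\exp(-\kappa^2)$.

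\emph{Rounding.} On $\mathcal G$, rescale $S$ to have trace $1$, and write $S=\E vv^\top$ for an auxiliary random vector $v=(v_0,v')$. The linear map $v\mapsto v'-v_0u$ annihilates $e$ and has squared norm at most $2$, so $\E\|v'-v_0u\|^2\le2\eta$. From $\|v\|^2\le4v_0^2+2\|v'-v_0u\|^2$ we get $S_{00}\ge1/8$. Finally,
\[
\|\hat u-u\|^2=\frac{\|\E[v_0(v'-v_0u)]\|^2}{S_{00}^2}\le\frac{2\eta}{S_{00}}\le16\eta=250^{-2}.\qedhere
\]
\end{proof}

\begin{lemma}[Voting and Pruning]\label{lem:vote}
\leavevmode
\begin{enumerate}
\item[(a)] Let a fixed set $\A$ contain a point within $r'$ of $\mu$, and let $z-\mu$ be $\sigma_0$-subgaussian. The point of $\A$ nearest to $z$ is within $5r'$ of $\mu$, except with probability $|\A|\exp(-r'^2/(2\sigma_0^2))$. This probability is at most $e^{-t}$ if $\sigma_0=\rho/(2\sqrt t)$, $|\A|\le e^{10t}$ and $r'\ge3\rho$.
\item[(b)] $\texttt{Prune}(x_1,\dots,x_N;R)$ returns at most $2\kappa$ points. If at least $N/(2\kappa)$ inputs are within $R$ of $\mu$, then some output is within $5R$ of $\mu$.
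\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $a^*\in\A$ be within $r'$ of $\mu$, and put $v_a=(a-a^*)/\|a-a^*\|$ for $a\ne a^*$. Outside an event of the stated probability, $\langle z-\mu,v_a\rangle\le r'$ for all such $a$. Then $\|z-a\|\le\|z-a^*\|$ implies $\|a-a^*\|\le2\langle z-a^*,v_a\rangle\le4r'$.

(b) The balls of radius $2R$ around the outputs are disjoint, and each holds at least $N/(2\kappa)$ inputs. Under the hypothesis, any input within $R$ of $\mu$ is popular. By maximality it is within $4R$ of an output.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
There is a polynomial-time procedure \texttt{Initialize} that returns at most $2\kappa$ points and $(150\sqrt\kappa\rho)$-covers every intact cluster.
\end{lemma}
\begin{proof}
\emph{Procedure.} Put $x_i=z_{i,0}$, $J=100\kappa$ and $w_i=1$. Let $\Sigma=\frac1N\sum_iw_ix_ix_i^\top$ have eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and orthonormal eigenvectors $v_1,v_2,\dots$. While $d>J$ and $\nu_J>100\rho^2$, set
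\[
A=\sum_{j\le J}v_jv_j^\top/\nu_j,\qquad s_i=x_i^\top Ax_i,\qquad w_i\gets w_i\Big(1-\frac{s_i}{\max_{i':w_{i'}>0}s_{i'}}\Big),
\]
and recompute $\Sigma$. Each iteration sets a positive weight to zero, so there are at most $N$ iterations. At the end, let $U$ be the projector onto the top $\min(d,J)$ eigenvectors. Return $\texttt{Prune}(Ux_1,\dots,Ux_N;30\sqrt\kappa\rho)$.

\emph{Analysis.} Let $\mathcal H$ be the set of uncorrupted members of an intact cluster $k$. We show by induction that
\begin{equation}\label{eq:invariant}
\frac1{n_k}\sum_{i\in\mathcal H}(1-w_i)\le\frac1{4N}\sum_{i\in[N]}(1-w_i).
\end{equation}
Whenever this holds, $\frac1{n_k}\sum_{\mathcal H}w_i\ge1/2$. Average the inequality $\langle v,\mu_k\rangle^2\le2\langle v,x_i\rangle^2+2\langle v,x_i-\mu_k\rangle^2$ with these weights, and use Lemma~\ref{lem:uniform}(a). This gives
\begin{equation}\label{eq:leverage}
\langle v,\mu_k\rangle^2\le4\kappa\,v^\top\Sigma v+4\rho^2\|v\|^2\qquad\text{for all }v.
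\end{equation}
During an iteration, take $v=A^{1/2}v'$ and maximize over unit vectors $v'$ to get $\mu_k^\top A\mu_k\le5\kappa$. Therefore
\[
\frac1{n_k}\sum_{i\in\mathcal H}w_is_i\le2\mu_k^\top A\mu_k+2\rho^2\tr A\le12\kappa\le\frac J4=\frac1{4N}\sum_{i\in[N]}w_is_i ,
\]
so the update preserves \eqref{eq:invariant}.

At termination, \eqref{eq:leverage} gives $\|(I-U)\mu_k\|^2\le404\kappa\rho^2$. Also $\frac1{n_k}\sum_{\mathcal H}\|U(x_i-\mu_k)\|^2\le100\kappa\rho^2$, so at most $n_k/4$ of these terms exceed $400\kappa\rho^2$. Thus at least $n_k/2$ clients have $\|Ux_i-\mu_k\|^2\le804\kappa\rho^2\le(30\sqrt\kappa\rho)^2$. Apply Lemma~\ref{lem:vote}(b).
\end{proof}

\begin{lemma}[Uniform Convergence]\label{lem:uniform}
Let $N\ge(d\kappa)^{C/\gamma}$. With probability at least $1-2e^{-\kappa^2}$, the following hold for the original messages of every cluster $k$.
\begin{enumerate}
\item[(a)] The average of $\langle v,z_{i,0}^\circ-\mu_k\rangle^2$ is at most $\rho^2$ for every unit vector $v$.
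\item[(b)] The average of each statistic below is within $e^{-t}$ of its expectation $\E_k$:
\begin{itemize}
\item the indicator that the point nearest to $z_0$, in a list of at most $e^{10t}$ points, lies in a given ball;
\item $q(\Phi(Y))$ and $q(Z^\circ)$, for scores $q$ of mass at most $1$;
\item $\langle A,\Phi_2(Z^\circ)\rangle$, for $\|A\|_F\le1$.
\end{itemize}
This holds simultaneously for all such lists, balls, $q$ and $A$, and for all values of $\Ls,c,r,\lambda,j,Q_1,\dots,Q_{j-1}$, $\Phi_0,\Phi_1,\Phi_2$ of the form used in Algorithm~\ref{alg:main} and Lemma~\ref{lem:matrix}.
\end{enumerate}
\end{lemma}
\begin{proof}
The noise in $z_0$ is $\rho/(2\sqrt t)$-subgaussian and $n_k\ge C(d+\kappa^2)$. So (a) is the usual bound for subgaussian sample covariances \cite[Theorem 6.5]{wain}, with a union bound over $k$.

For (b), take $W=(d\kappa)^{C'\ell}\ge e^t$ with a large universal $C'$. Pad lists to a fixed length by repetition. For each $j$, each statistic is computed by a fixed program with at most $W$ real parameters and at most $W$ arithmetic operations and comparisons. The parameters include the coefficients of the scores that define the trimming maps. Each statistic lies in $[-W,W]$, because $\|\Phi(Y)\|^{2\ell}\le\kappa^5(\kappa(d+1))^\ell$.

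By Fact 3, the superlevel sets of each statistic form a class of VC dimension $O(W^2)$. We may assume $n_k\ge N/\kappa\ge W^7$. The VC inequality, with a union bound over clusters and programs, shows that the empirical and true probabilities of all these sets differ by $O(\sqrt{W^2/n_k})$, except with probability $e^{-\kappa^2}$. Integrating over the level bounds the deviation of each statistic by $O(W^{-3/2})\le e^{-t}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cluster}}\label{proof:cluster}
\begin{proof}
Give client $i$ the point $c_i$ of the final list nearest to $z_{i,0}$. Call an uncorrupted client \emph{accurate} if $c_i$ is within $R=5r_*$ of its mean. By Lemmas~\ref{lem:vote}(a) and~\ref{lem:uniform}, at most $2e^{-t}N\le\kappa^{-10}N$ uncorrupted clients of covered clusters are inaccurate. By Cauchy--Schwarz and \eqref{eq:main}, the lost clusters have total weight at most $\sqrt K\kappa^\gamma\beta$. This proves (a).

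In (b), the right side of \eqref{eq:main} is below $1/\kappa$, so no cluster is lost. Fewer than $N/(2\kappa)$ clients are corrupted or inaccurate. Define popular points among the $c_i$ as in \texttt{Prune}, with radius $R$. The point of every accurate client is popular. Every popular point is within $2R$ of the point of an accurate client, and hence within $3R$ of a mean.

Choose a maximal set of popular points with pairwise distances greater than $6R$. Each mean has at most one chosen point within $3R$, and at least one within $7R$. Since the means are more than $10R$ apart, there is exactly one chosen point for each mean, and it lies within $3R$ of that mean. Assign client $i$ to the chosen point nearest to $c_i$. For an accurate client, the correct point is within $4R$ and all others are farther than $6R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}
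\paragraph{Notation.}
\begin{itemize}
\item For Gaussian data, the deviations from a client's sample mean are independent of that mean and have the same law in every cluster. Our Byzantine clients generate their deviations from this law too. Averaging a query over the deviations turns it into a query of the sample mean. We may therefore take $m=\sigma=1$ and $\Delta=B\sqrt{\log K}$.
\item Densities, norms and inner products of functions are taken with respect to the standard Gaussian measure.
\item $w=(1-\beta)s/K$ is the total weight of the hidden clusters.
\item $\Lambda(y)=\frac1s\sum_{k\le s}e^{\Delta y_k-\Delta^2/2}$ is the density of $\frac1s\sum_{k\le s}\Nm(\Delta e_k,I_s)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The populations.} Let $g$ be the function from Lemma~\ref{lem:cancel}, and let $U\in\R^{d\times s}$ have orthonormal columns. Put $\mu_k=\Delta Ue_k$ for $k\le s$, and $\mu_k=3k\Delta e_1\in\R^d$ for $k>s$. These means are at least $\Delta$ apart. The Byzantine clients have density $1-(w/\beta)g(U^\top x)$, which is nonnegative and has mean $1$.

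Define a reference population, independent of $U$, by replacing the hidden clusters and the Byzantine clients with $\Nm(0,I)$. The density of the population minus that of the reference is
\[
\phi_U(x)=\phi(U^\top x),\qquad\phi=w(\Lambda-1-g).
\]
The function $\phi$ is orthogonal to all polynomials of degree at most $D$. Also $\|\phi\|_2^2\le(e^{\Delta^2/2}+1)^2\le\chi:=4K^{B^2}$. If $\hat\phi_j$ is its normalized Hermite coefficient tensor of order $j$, then
\begin{equation}\label{eq:correlation}
|\langle\phi_U,\phi_V\rangle|=\Big|\sum_{j>D}\langle\hat\phi_j,(U^\top V)^{\otimes j}\hat\phi_j\rangle\Big|\le\|U^\top V\|^{D+1}\chi .
\end{equation}

\emph{The family.} Let $U,V$ be independent and uniformly random. For fixed unit vectors $a,a'$, concentration on the sphere gives $\Pp(|\langle Ua,Va'\rangle|>d^{-1/4}/2)\le2e^{-\sqrt d/8}$. Use $1/4$-nets of size $9^s$ for $a$ and $a'$. Since $s\le d^{1/3}$, we obtain $\Pp(\|U^\top V\|>d^{-1/4})\le e^{-\sqrt d/10}$. By a union bound, there is a family of $\lfloor e^{\sqrt d/20}\rfloor$ matrices with $\|U^\top V\|\le d^{-1/4}$ for all distinct members.

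\emph{The queries.} Put $\tau=d^{-D/10}$. Suppose a query $\omega$ has $|\langle\omega,\phi_U\rangle|>\tau$ for $n$ members. Summing over them with the appropriate signs and using \eqref{eq:correlation},
\[
n^2\tau^2\le\Big\|\sum\pm\phi_U\Big\|_2^2\le n\chi+n^2\chi d^{-(D+1)/4}\le n\chi+n^2\tau^2/2 .
\]
The last step holds for large $K$, because $D\to\infty$ and $d\ge K^3$. Hence $n\le2\chi/\tau^2=e^{O(\log^2d)}$.

Fix the algorithm's random choices, and run it with the exact answers of the reference population. These answers are valid for all but $e^{d^{1/3}}\cdot2\chi/\tau^2$ members. So an oracle that returns the reference answer whenever it is valid produces the same output on all remaining members. Hidden means of distinct members are at distance at least $\Delta\sqrt{2-2d^{-1/4}}>\Delta$. Each output point is therefore within $\Delta/2$ of a hidden mean for at most one member. The algorithm covers a hidden cluster for at most $e^{d^{1/3}}(2\chi/\tau^2+1)$ members, which is less than a fraction $e^{-d^{1/3}}$ of the family. Average over its random choices.
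\end{proof}

\begin{lemma}[One Coalition Cancels Many Clusters]\label{lem:cancel}
There is a function $g:\R^s\to\R$ with $\|g\|_\infty\le\beta/w$ such that $\langle g,f\rangle=\langle\Lambda-1,f\rangle$ for every polynomial $f$ of degree at most $D$. In particular $g$ has mean zero.
\end{lemma}
\begin{proof}
In terms of the orthonormal Hermite polynomials $H_j$,
\[
\Lambda(y)-1=\frac1s\sum_{k\le s}\sum_{j\ge1}\frac{\Delta^j}{\sqrt{j!}}H_j(y_k).
\]
The functions $H_j(y_k)$ are orthonormal, so the part of degree at most $D$ has squared norm $\frac1s\sum_{j=1}^D\Delta^{2j}/j!\le2\Delta^{2D}/s$. By Fact 2, every polynomial $f$ of degree at most $D$ satisfies
\[
|\langle\Lambda-1,f\rangle|\le\frac{2(3\Delta)^D}{\sqrt s}\|f\|_1 .
\]
The Hahn--Banach theorem extends this functional to $L^1$ with the same norm. It is then represented by some $g$ with $\|g\|_\infty\le2(3\Delta)^D/\sqrt s$. For large $K$ we have $3\Delta\le(\log K)^{3/4}$, so $(3\Delta)^D\le K^{3\gamma/8}$. Therefore
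\[
\frac w\beta\|g\|_\infty\le2K^{3\gamma/8}\,\frac{\sqrt s}{\beta K}\le2K^{-\gamma/8}\le1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:train}}\label{proof:train}
\begin{proof}
Condition on the history before round $n$. By Corollary~\ref{cor:cluster}(b), except with probability $e^{-\kappa}$, the list contains a point within $r_*$ of $\nabla f_i(x_{n-1})$. Put
\[
r'=\max\Big\{r_*,\ \sigma\sqrt{2\log(2\kappa T/\varepsilon)/m}\Big\}.
\]
Client $i$'s further gradients are independent of the list. Lemma~\ref{lem:vote}(a), with $\sigma_0=\sigma/\sqrt m$, gives $\|v_n-\nabla f_i(x_{n-1})\|\le5r'$ except with probability $\varepsilon/T$. Take a union bound over the rounds. By smoothness,
\begin{align*}
f_i(x_n)&\le f_i(x_{n-1})-\frac1L\langle\nabla f_i(x_{n-1}),v_n\rangle+\frac1{2L}\|v_n\|^2\\
&=f_i(x_{n-1})-\frac1{2L}\|\nabla f_i(x_{n-1})\|^2+\frac1{2L}\|v_n-\nabla f_i(x_{n-1})\|^2 .
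\end{align*}
Summing over $n$ bounds the average squared gradient norm by $2L(f_i(x_0)-f_i^*)/T+25r'^2$, as claimed.
\end{proof}

\end{document}
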